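Claude

*Autonomous unpublished manuscript*

Research Article

# An Elementary Proof of the Quadratic Convergence of an SQP-Type Method for Nonlinear Semidefinite Programming

We give a short proof of a theorem of Wang, Zhang, and Zhang (2008). For a nonlinear semidefinite program with locally Lipschitz second derivatives, the SQP-type method with minimum norm steps is locally quadratically convergent under constraint nondegeneracy and the strong second-order sufficient condition with the sigma term. Strict complementarity is not assumed. One estimate yields both the solvability of the subproblems and the rate. Apart from calculus and linear algebra, the proof uses only the Lagrange multiplier rule under Slater's condition.

## 1. Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t. } h(x)=0,\quad g(x)\in\mathcal S^p_+, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $g:\mathbb R^n\to\mathcal S^p$ have Lipschitz second derivatives near the solution of interest. Here $\mathcal S^p$ denotes the real symmetric matrices of order $p$, and $\mathcal S^p_+$ the positive semidefinite ones.

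Fares et al. (2002) [1] and Correa and Ramírez (2004) [2] proved local quadratic convergence of an SQP-type method for (1.1) under second-order conditions without the sigma term. Freund et al. (2007) [3] and Garcés et al. (2012) [4] gave direct analyses that require strict complementarity. Wang, Zhang, and Zhang (2008) [5, Theorem 3.3] obtained the quadratic rate under nondegeneracy and the strong second-order sufficient condition with the sigma term. This is their main theorem, and the one we reprove. Their global convergence theorem, for whose proof they refer to [2], is not treated here.

The proof in [5] rests on two substantial results. One is the theorem of Sun (2006) [6] on strong regularity and nonsingularity of Clarke's Jacobian. The other is the strong semismoothness of the projector onto $\mathcal S^p_+$ [7]. The general theory of Newton's method in Bonnans (1994) [8] can replace the second, but it still needs a stability theorem as input. Under weaker assumptions, Ding et al. (2017) [9] proved a stability theorem using cone reduction and the directional derivative of the projector. Mohammadi et al. (2019) [10] proved superlinear convergence of SQP for a larger class of constraints, using parabolic regularity and second subderivatives.

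Our proof needs none of these tools. It works with the complementarity equation $X\mu=0$, and it proves the error estimate for the subproblem with an extra term $tI$, $0\le t\le T$, in the Hessian. This term has the favorable sign and costs no additional work. Taking $t$ to be the multiplier of a ball constraint then shows that the subproblem has a local solution. Thus we also avoid the theorems on quadratic growth and on stability of local minimizers that are usually invoked for solvability.

Several ingredients are known. The division into an error estimate and a solvability statement, and the normalization argument for the former, follow Bonnans [8]. Block computations with the linearized complementarity equation appear, under strict complementarity, in Alizadeh et al. (1998) [11] and in [3]. The two limits that we take in (3.6) are used by Zheng and Ding (2026) [12, Proposition 2.1] to compute the tangent cone of the semidefinite complementarity set. Restricting a perturbed problem to a ball is also standard; see Robinson (1982) [13] and [9, Lemma 11]. Our contribution is to remove the ball by the same estimate that gives the rate, and so obtain a complete elementary proof.

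Section 2 states the assumptions and proves one algebraic proposition. Section 3 proves the convergence theorem.

## 2. Preliminaries

Matrices carry the Frobenius inner product and norm, and product spaces carry the Euclidean product norm. We write $Jh(x)$ and $Jg(x)$ for derivatives, $^*$ for adjoints, and $^\dagger$ for the Moore–Penrose inverse. If $X\succeq0$ and $\mu\preceq0$, then $\langle X,\mu\rangle\le0$, with equality exactly when $X\mu=0$.

### 2.1. The multiplier rule

The following is the only result from optimization theory on which the proof relies.

**Lemma 2.1.** *Let $q:\mathbb R^n\to\mathbb R$ be differentiable, and let $\varphi:\mathbb R^n\to\mathbb R^l$ and $X:\mathbb R^n\to\mathcal S^p$ be affine. Suppose that $\varphi(\hat u)=0$, $X(\hat u)\succ0$, and $\|\hat u\|<r$ for some $\hat u$. If $u$ minimizes $q$ on $\{v:\varphi(v)=0,\ X(v)\succeq0,\ \|v\|\le r\}$, then there are $\lambda\in\mathbb R^l$, $\mu\preceq0$, and $t\ge0$ with*

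$$\nabla q(u)+tu+(J\varphi)^*\lambda+(JX)^*\mu=0,\qquad X(u)\mu=0,\qquad t(\|u\|-r)=0. \tag{2.1}$$

Indeed, the feasible set is convex, so $u$ also minimizes the linear function $\langle\nabla q(u),\cdot\rangle$ on it. Then (2.1) is the KKT system of a convex program satisfying Slater's condition [14, Section 5.9].

### 2.2. Optimality conditions

Put $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. Fix a KKT point $\bar z=(\bar x,\bar\lambda,\bar\mu)$ of (1.1), and write $B=g(\bar x)$ and $\bar H=\nabla^2_{xx}L(\bar z)$. Thus

$$\nabla_xL(\bar z)=0,\qquad h(\bar x)=0,\qquad B\succeq0,\qquad\bar\mu\preceq0,\qquad B\bar\mu=0. \tag{2.2}$$

The matrices $B$ and $\bar\mu$ commute, so one orthogonal matrix $P$ diagonalizes both. Replacing $g$ by $P^TgP$ and $\mu$ by $P^T\mu P$ affects neither the assumptions nor the method below. We may therefore take

$$B=\begin{pmatrix}\Lambda_\alpha&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
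\bar\mu=\begin{pmatrix}0&0&0\\0&0&0\\0&0&\Lambda_\gamma\end{pmatrix},\qquad\Lambda_\alpha\succ0,\quad\Lambda_\gamma\prec0. \tag{2.3}$$

The blocks are indexed by $\alpha,\beta,\gamma$, any of which may be empty. We set $\kappa=\beta\cup\gamma$.

*Definition 2.2.* Constraint nondegeneracy holds at $\bar x$ if the linear map

$$A(x):\mathbb R^n\to\mathbb R^l\times\mathcal S^{|\kappa|},\qquad A(x)u=\big(Jh(x)u,\ [Jg(x)u]_{\kappa\kappa}\big), \tag{2.4}$$

is onto at $x=\bar x$. The strong second-order sufficient condition (SSOSC) holds at $\bar x$ if

$$\langle u,\bar Hu\rangle-2\langle\bar\mu,DB^\dagger D\rangle>0,\qquad D:=Jg(\bar x)u, \tag{2.5}$$

for every $u\ne0$ with $Jh(\bar x)u=0$, $D_{\beta\gamma}=0$, and $D_{\gamma\gamma}=0$.

These are conditions (2.12) and (2.14)–(2.16) of [5]. For the first, note that the tangent cone of $\mathcal S_+^p$ at $B$ is $\{W:W_{\kappa\kappa}\succeq0\}$, whose lineality space is $\{W:W_{\kappa\kappa}=0\}$. The second term in (2.5) is the sigma term. In [5], $\bar x$ is a nondegenerate local solution and $(\bar\lambda,\bar\mu)$ is its unique multiplier. We use local optimality only through (2.2).

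The next proposition is the only place where the SSOSC enters.

**Proposition 2.3.** *Assume nondegeneracy and the SSOSC at $\bar x$. Let $t\ge0$, $(u,\eta,\xi)\in\mathbb R^n\times\mathbb R^l\times\mathcal S^p$, and $D=Jg(\bar x)u$. If*

$$(\bar H+tI)u+Jh(\bar x)^*\eta+Jg(\bar x)^*\xi=0,\qquad Jh(\bar x)u=0, \tag{2.6}$$

$$B\xi+D\bar\mu=0,\qquad(D\xi)_{\beta\beta}=0, \tag{2.7}$$

*then $(u,\eta,\xi)=0$.*

*Proof.* Read block by block, the first equation of (2.7) says that

$$\xi_{\alpha\alpha}=0,\quad\xi_{\alpha\beta}=0,\quad D_{\beta\gamma}=0,\quad D_{\gamma\gamma}=0,\quad\xi_{\alpha\gamma}=-\Lambda_\alpha^{-1}D_{\alpha\gamma}\Lambda_\gamma.$$

The second then reduces to $D_{\beta\beta}\xi_{\beta\beta}=0$. Hence only the $\alpha\gamma$ and $\gamma\alpha$ blocks contribute to $\langle D,\xi\rangle$, and

$$\langle D,\xi\rangle=-2\operatorname{tr}\big(D_{\gamma\alpha}\Lambda_\alpha^{-1}D_{\alpha\gamma}\Lambda_\gamma\big)=-2\langle\bar\mu,DB^\dagger D\rangle.$$

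Taking the inner product of the first equation of (2.6) with $u$ gives

$$\langle u,\bar Hu\rangle-2\langle\bar\mu,DB^\dagger D\rangle=-t\|u\|^2\le0,$$

so $u=0$ by the SSOSC. Then $D=0$, and $\xi$ vanishes outside its $\kappa\kappa$ block. Now (2.6) reads $A(\bar x)^*(\eta,\xi_{\kappa\kappa})=0$. Since $A(\bar x)$ is onto, $\eta=0$ and $\xi=0$. ∎

## 3. Convergence analysis of the SQP-type method

### 3.1. Local convergence rate

Throughout this subsection, the second derivatives of $f,h,g$ are Lipschitz near $\bar x$, and nondegeneracy and the SSOSC hold at $\bar x$. The subproblem at $z=(x,\lambda,\mu)$ is

$$\begin{aligned}&\min_{\Delta x}\ \nabla f(x)^T\Delta x+\tfrac12\Delta x^TH\Delta x,\qquad H:=\nabla^2_{xx}L(z),\\
&\ \text{s.t. } h(x)+Jh(x)\Delta x=0,\quad g(x)+Jg(x)\Delta x\succeq0.\end{aligned} \tag{3.1}$$

It need not be convex. As in [5], a stationary point of (3.1) is the first component of a KKT point $(\Delta x,\lambda^+,\mu^+)$.

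*Algorithm 3.1*

*Step 1.* Choose $z^1=(x^1,\lambda^1,\mu^1)$ and put $k=1$.

*Step 2.* Among the KKT points $(\Delta x,\lambda^+,\mu^+)$ of (3.1) at $z=z^k$, take any one with $\|\Delta x\|$ minimal.

*Step 3.* Put $z^{k+1}=(x^k+\Delta x,\lambda^+,\mu^+)$, increase $k$ by one, and return to Step 2.

Let $\delta=\|z-\bar z\|$ be the current error. We take the errors after the step as unknowns:

$$u=x+\Delta x-\bar x,\qquad\eta=\lambda^+-\bar\lambda,\qquad\xi=\mu^+-\bar\mu.$$

By Taylor's formula, (2.2), and $H-\bar H=O(\delta)$,

$$\begin{aligned}
a&:=\nabla_xL(x,\bar\lambda,\bar\mu)+H(\bar x-x)=O(\delta^2),\\
b&:=h(x)+Jh(x)(\bar x-x)=O(\delta^2),\\
c&:=g(x)+Jg(x)(\bar x-x)-B=O(\delta^2).
\end{aligned} \tag{3.2}$$

Here and below, the constants in $O(\cdot)$ depend only on the problem and on $\bar z$. The constraints of (3.1) become

$$Jh(x)u+b=0,\qquad X(u):=B+Jg(x)u+c\succeq0. \tag{3.3}$$

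Its remaining KKT conditions are the case $t=0$ of

$$\begin{gathered}(H+tI)u+Jh(x)^*\eta+Jg(x)^*\xi+a=0,\\
\bar\mu+\xi\preceq0,\qquad X(u)(\bar\mu+\xi)=0.\end{gathered} \tag{3.4}$$

We first prove the error estimate. It assumes no bound on the multipliers.

**Lemma 3.2.** *For each $T\ge0$ there are $\varepsilon,C>0$ with the following property. If $\delta\le\varepsilon$ and $t\in[0,T]$, then every solution of (3.3)–(3.4) with $\|u\|\le\varepsilon$ satisfies*

$$\|(u,\eta,\xi)\|\le C\delta^2. \tag{3.5}$$

*Proof.* Otherwise there are $z_j\to\bar z$, $t_j\in[0,T]$, and corresponding solutions with $u_j\to0$ and

$$s_j:=\|(u_j,\eta_j,\xi_j)\|>j\delta_j^2.$$

Along a subsequence, $t_j\to t\ge0$ and $(u_j,\eta_j,\xi_j)/s_j$ tends to a unit vector $(u,\eta,\xi)$. By (3.2), $(a_j,b_j,c_j)/s_j\to0$. Dividing the first equations of (3.3) and (3.4) by $s_j$ and passing to the limit gives (2.6).

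Put $E_j=Jg(x_j)u_j+c_j$. Then $E_j\to0$ and $E_j/s_j\to D:=Jg(\bar x)u$. Since $B\bar\mu=0$, the complementarity equation $(B+E_j)(\bar\mu+\xi_j)=0$ reads

$$B\xi_j+E_j\bar\mu+E_j\xi_j=0. \tag{3.6}$$

Divide (3.6) by $s_j$. As $E_j\to0$ and $\xi_j/s_j$ is bounded, the limit is $B\xi+D\bar\mu=0$.

The $\beta$ rows of $B$ and the $\beta$ columns of $\bar\mu$ vanish, so the $\beta\beta$ block of (3.6) is $(E_j\xi_j)_{\beta\beta}=0$. Dividing this by $s_j^2$ gives $(D\xi)_{\beta\beta}=0$ in the limit. Thus the unit vector $(u,\eta,\xi)$ satisfies (2.6)–(2.7), contradicting Proposition 2.3. ∎

The same estimate shows that the subproblem has a local solution.

**Lemma 3.3.** *For all sufficiently small $\delta$, problem (3.1) has a KKT point with $\|u\|\le\delta$ whose first component is a local minimizer.*

*Proof.* Fix $r>0$ with $\delta\le r$, and let $r$ be small. We find such a point with $\|u\|<r$.

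We begin with a strictly feasible point. For $x$ near $\bar x$, the map $A(x)$ has the uniformly bounded right inverse $A(x)^*(A(x)A(x)^*)^{-1}$. So the equation $A(x)\hat u=(-b,\ r^2I-c_{\kappa\kappa})$ has a solution $\hat u=O(r^2)$. For this solution, $Jh(x)\hat u+b=0$ and

$$X(\hat u)=\begin{pmatrix}\Lambda_\alpha+O(r^2)&O(r^2)\\O(r^2)&r^2I\end{pmatrix}\succ0, \tag{3.7}$$

because the Schur complement of the first block is $r^2I+O(r^4)$. Also $\|\hat u\|\le r/2$.

Now let $u$ minimize the objective of (3.1) over the nonempty compact set defined by (3.3) and $\|u\|\le r$. By Lemma 2.1, (3.4) holds for some $\eta$, $\xi$, and $t\ge0$ with $t(\|u\|-r)=0$.

Suppose that $\|u\|=r$. Take the inner product of the first equation of (3.4) with $u-\hat u\in\ker Jh(x)$. This gives

$$t\langle u,u-\hat u\rangle=-\langle Hu+a,u-\hat u\rangle+\langle\xi,X(\hat u)-X(u)\rangle. \tag{3.8}$$

The left side is at least $tr^2/2$, and the first term on the right is $O(r^2)$. For the last term, write $\mu^+=\bar\mu+\xi\preceq0$ and use $\langle\mu^+,X(u)\rangle=0=\langle\bar\mu,B\rangle$:

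$$\begin{aligned}\langle\xi,X(\hat u)-X(u)\rangle&=\langle\mu^+,X(\hat u)\rangle+\langle\bar\mu,X(u)\rangle-\langle\bar\mu,X(\hat u)\rangle\\
&\le-\langle\bar\mu,X(\hat u)-B\rangle=O(r^2).\end{aligned}$$

Hence $t\le T$ for a constant $T$ independent of $z$ and $r$. Lemma 3.2 with this $T$ yields $r=\|u\|\le Cr^2$, which is false for small $r$.

Therefore $\|u\|<r$ and $t=0$, so we have a local minimizer and KKT point of (3.1). If $\delta>0$, take $r=\delta$. If $\delta=0$, take any small $r$; then Lemma 3.2 gives $u=0$. ∎

We can now prove [5, Theorem 3.3].

**Theorem 3.4.** *Let $\bar z=(\bar x,\bar\lambda,\bar\mu)$ be a KKT point of (1.1). Assume that $f,h,g$ have Lipschitz second derivatives near $\bar x$, and that nondegeneracy and the SSOSC hold at $\bar x$. Then there are a neighborhood $U$ of $\bar z$ and a constant $C$ such that, for every $z^1\in U$, Algorithm 3.1 is well defined, $z^k\to\bar z$, and*

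$$\|z^{k+1}-\bar z\|\le C\|z^k-\bar z\|^2\qquad\text{for all }k. \tag{3.9}$$

*Proof.* Take $\varepsilon,C$ from Lemma 3.2 with $T=0$. Let $U$ be a ball about $\bar z$, of radius at most $\min\{\varepsilon/3,\,1/(2C)\}$, on which Lemma 3.3 applies.

For $z\in U$, let $S$ be the set of KKT points of (3.1) with $\|\Delta x\|\le2\delta$. It is closed, and it is nonempty by Lemma 3.3. Every element of $S$ has $\|u\|\le3\delta\le\varepsilon$, so Lemma 3.2 gives

$$\|(x+\Delta x,\lambda^+,\mu^+)-\bar z\|\le C\delta^2\le\delta/2. \tag{3.10}$$

In particular, $S$ is compact. Hence a KKT point with minimal $\|\Delta x\|$ exists, and every such point lies in $S$. By (3.10), the next iterate stays in $U$, satisfies (3.9), and has at most half the previous error. The theorem follows by induction. ∎

### 3.2. Remarks on the statement

*Remark 3.5.* The smoothness hypothesis in [5] asks for twice continuously differentiable data with locally Lipschitz derivatives. It must be read, as we have read it, to include the second derivatives. For example, take $f(x)=\frac12x^2+\frac25|x|^{5/2}$, $g\equiv1$, and no equality constraints. The method sends $x>0$ to $x^{3/2}/(2+3\sqrt x)$, so its order of convergence is only $3/2$.

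*Remark 3.6.* The algorithm in [5] includes a stopping test. We omitted it because (3.9) holds for every step performed, whatever test is used. A test of the full KKT conditions succeeds in $U$ only at $\bar z$. Indeed, if $z\in U$ is a KKT point of (1.1), then $(0,\lambda,\mu)\in S$, and (3.10) gives $\delta\le\delta/2$.

*Remark 3.7.* By (3.10), the local minimizer of Lemma 3.3 satisfies $\|\Delta x\|+\|\lambda^+-\bar\lambda\|+\|\mu^+-\bar\mu\|=O(\delta)$. This proves [5, Theorem 3.2] as well, which is deduced there from [6].
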